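# Closed-Loop Active Inference as Learning in an Arbitrary Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active inference agent fits a world model by minimizing variational free energy (VFE) and improves its policy by minimizing expected free energy (EFE) in that model. Planning in a fixed model is convex, but convergence of the full loop has remained open. We show that the loop can reproduce, exactly, multiplicative-weights learning in any game with two actions per player. This happens for a single agent with uniform preferences, in a fixed environment that is arbitrarily close to Markov and well covered by every policy. It holds for a well-specified model with mean-field recognition, and also for a capacity-limited model with exact Bayesian recognition. As consequences, both free energies can increase at every round, convergence of the loop is undecidable, and every algorithm needs exponentially many episodes to find an approximate fixed point.

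## 1 Introduction

Active inference describes perception and action as two free energy minimizations that feed each other. The model is fitted to the data that the policy produces, and the policy is optimized in the fitted model. Since each phase descends a free energy, one expects their alternation to settle.

Milosevic, Hinrichs and Scherf [1] made this expectation precise. They proved that EFE minimization in a fixed model is a convex Markov decision process (MDP), which their mirror-descent algorithm MD-AIF solves at rate $O(1/K)$. They then asked when the full loop has a fixed point and whether an efficient algorithm reaches one. They proposed three conditions for convergence: a well-specified model, exact recognition, and state coverage. They singled out coverage as the main obstacle.

We show that even with coverage, giving up either of the other two conditions leaves the loop as hard to control as learning in an arbitrary game. The argument has two parts. First, we determine all global minimizers of the nonconvex VFE in a class of environments, including under exact recognition (§4). Second, we build environments in this class where the agent's action values are exactly the payoff differences of a prescribed game (Theorem 1). Novelty is the agent's only drive, and the game enters through correlations that the fitted model fails to retain.

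This answers the efficiency question of [1] negatively, without any complexity assumption. Finding an approximate fixed point takes $2^{\Omega(T)}$ episodes at horizon $T$, although each phase is tractable (Theorem 3). Moreover, no computable criterion characterizes when the loop converges (Theorem 2).

## 2 Related work

*Guarantees for active inference.* Besides [1], recent work studies the consistency and regret of information-seeking objectives [2,3]. Our subject is the feedback between the policy and a learned latent representation, which persists with unlimited data.

*Performative learning.* Retraining converges when the environment responds weakly to the policy, relative to a regularizer [4,5]. Mandal [6] gives guarantees and lower bounds for mixtures of policies. Closest to Theorem 3, Anagnostides et al. [7] derive PPAD-hardness and exponential query bounds for performative stability from equilibrium and fixed-point problems, a strategy we follow. These lower bounds may choose the response map freely. Here the environment is fixed, and the response must arise from the agent's own model fitting.

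*Misspecified agents.* Our fixed points are relatives of Berk–Nash equilibria [8] and of Sarsa fixed points under partial observability [9,10], where the on-policy kernel (2) also appears. Related learners can perform poorly [11] or cycle [12,13]. We obtain arbitrary game dynamics, with the representation learned as well. Bayer et al. [14] showed that under-conditioned recognition biases a learned sequence model. Proposition 1 identifies the resulting model in the memoryless case.

*Computation by learning dynamics.* Replicator dynamics is Turing complete [15], and Hirota [16] proves noncomputability results for discrete-time multiplicative weights with general step sizes. That such dynamics can compute is therefore not our contribution. Appendix D proves the particular form we need, using the alternating-register idea of Branicky [17].

## 3 Episodic Active Inference

We use the tabular setting of [1], except that kernels and state sets may depend on time. The environment is a partially observable MDP (POMDP) with horizon $T$, states $\mathcal S_t$, observations $\mathcal O_t$ and actions $\pm1$. Write $h_t=(o_{0:t},a_{0:t-1})$. A behavior policy $\pi_t(a|o)$ induces observation marginals $\rho^\pi_t$. These are positive in all environments considered below.

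The environment is *$\delta$-Markov* if there are kernels $\bar K_t$ such that, for every possible history and action,
$$\big|\Pr(o_t=o\mid h_{t-1},a)-\bar K_t(o|o_{t-1},a)\big|\le\delta\,\bar K_t(o|o_{t-1},a).$$

### 3.1 VFE: two agents

A model $m=(p,\nu)$ has latent sets $\mathcal Z_t$, unrestricted tables $p(z_0)$, $p(z_t|z_{t-1},a_{t-1})$ and $p(o_t|z_t)$, and a recognition density $\nu$. After deploying $\pi$, the agent globally minimizes
$$\mathcal F(m;\pi)=\mathbb E_\pi\Big[-\log p(o_{0:T}|a_{0:T-1})+D_{\rm KL}\big(\nu(z_{0:T}|h_T)\,\|\,p(z_{0:T}|h_T)\big)\Big].\tag{1}$$
We consider two agents.

- **(M)** Recognition is mean-field, $\nu=\prod_t\nu_t(z_t|o_t)$, and the latent sets have any sizes $|\mathcal Z_t|\ge|\mathcal O_t|$. In our environments this includes the well-specified choice $\mathcal Z_t=\mathcal S_t$, the agent of the main text of [1].
- **(B)** The recognition family is any family containing the mean-field one, so it may contain the exact posterior. The capacity is $|\mathcal Z_t|=|\mathcal O_t|$.

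If a model is both well specified and exactly inferred, the minimizing $p$ are those that reproduce the environment's observation law. This set is the same for all full-support policies, so there need be no feedback. Each of our agents gives up one of these two properties.

Define the on-policy kernel
$$K^\pi_t(o'|o,a)=\mathbb E_\pi\big[\Pr(o_t=o'\mid h_{t-1},a)\,\big|\,o_{t-1}=o\big].\tag{2}$$
Call a model *transparent* if it has the following form. Recognition is mean-field, the supports of the $\nu_t(\cdot|o)$ are disjoint, and each state $z$ in the support of $\nu_t(\cdot|o)$ emits $o$ surely. For such pairs $(z,o)$ and $(z',o')$,
$$p(z_0=z)=\rho_0(o)\nu_0(z|o),\qquad p(z'|z,a)=K_t^\pi(o'|o,a)\,\nu_t(z'|o').$$
Thus a latent state is an observation with an independent label. We will prove that all VFE minimizers in our environments are transparent.

### 3.2 EFE: planning and the closed loop

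As in [1], the EFE is $\sum_t\mathbb E[\log q_t(z_t)-\log\tilde p(z_t,o_t)]$, with imagined marginals $q_t$ and $\tilde p(z,o)\propto\nu(z|o)p(o|z)\check p(o)$. The preference $\check p$ is **uniform** throughout.

In a transparent model the labels cancel. We therefore identify policies with their behavior policies, also when passing from one model to the next. Up to a constant,
$$\mathcal G(\pi';K^\pi)=\sum_{t,o}q_t(o)\log q_t(o),$$
where $q_t$ are the marginals of $\pi'$ in the MDP $K^\pi$. If $\pi'=\pi$, then $q_t=\rho_t^\pi$ by induction on $t$.

One round of the closed loop of [1] refits the model and takes one MD-AIF step. Omitting constants that do not affect the update, set $W_T=-\log\rho_T^\pi$ and
$$\begin{aligned}
Q_t(o,a)&=\textstyle\sum_{o'}K^\pi_{t+1}(o'|o,a)\,W_{t+1}(o'),\\
W_t(o)&=-\log\rho^\pi_t(o)+\eta^{-1}\log\textstyle\sum_a\pi_t(a|o)e^{\eta Q_t(o,a)},\\
\pi^{\rm new}_t(a|o)&\propto\pi_t(a|o)\,e^{\eta Q_t(o,a)}.
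\end{aligned}\tag{3}$$

Every deterministic policy is fixed by this multiplicative update. The meaningful fixed points are the policies that are optimal in their own fitted model. We call these *stable*, and define
$$\operatorname{gap}(\pi)=\mathcal G(\pi;K^\pi)-\min_{\pi'}\mathcal G(\pi';K^\pi).$$
Through (2), this is defined and continuous for all policies, including those without full support.

## 4 VFE Minimization Learns the Markov Model of the Observations

Fix a full-support policy. Every transparent model has VFE
$$\mathcal F^*(\pi)=H(o_0)+\sum_{t\ge1}H(o_t\mid o_{t-1},a_{t-1}).$$
Call two observations at time $t$ *twins* if they have equal rows in $K^\pi_{t+1}$ and proportional columns in $K^\pi_t$. The first condition is void at $t=T$, and the second at $t=0$.

**Proposition 1 (Mean-field recognition).** *For agent (M), the minimum VFE is $\mathcal F^*(\pi)$, whatever the latent capacity. If there are no twins, every minimizer is transparent.*

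With exact recognition this is false in general, because the agent can trade information about the present for memory of the past. The next result gives a class of environments where that trade never pays. An environment *stutters* if it shows each symbol $w_j$ twice, $o_{2j}=o_{2j+1}=w_j$, and ignores the action between the copies.

**Proposition 2 (Exact recognition).** *Let a stuttering environment be $\delta$-Markov with $\delta\le1/100$. Suppose each new symbol has a positive conditional distribution, and the marginal probabilities of any two symbols at the same time differ by at most a factor of two. Then every VFE minimizer of agent (B) is transparent.*

The threshold on $\delta$ does not depend on the horizon or the alphabet. Both proofs are in Appendix A.

## 5 The Closed Loop Is Learning in a Game

### 5.1 The embedding theorem

Given $\varphi:\{\pm1\}^n\to[-1,1]^n$, let $f(y)=\mathbb E\,\varphi(x)$, where the $x_i\in\{\pm1\}$ are independent with means $y_i$. This is the multi-affine extension of $\varphi$. Put
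$$\operatorname{reg}_i(y)=|f_i(y)|-y_if_i(y).$$
For a game with payoffs $U_i\in[0,1]$, take $\varphi_i(x)=\frac12[U_i(+1,x_{-i})-U_i(-1,x_{-i})]$. Then $\operatorname{reg}_i$ is player $i$'s gain from a best response, and (4) below is the multiplicative-weights update. We also allow $\varphi_i$ to depend on $x_i$.

**Theorem 1 (Exact embedding).** *Fix $\varphi$, a number $0<\delta\le1/100$, and either agent. There is a $\delta$-Markov POMDP with horizon $\Theta(n)$ and at most $4n$ observations per step, an affine map $\pi\mapsto y$ onto $[-1,1]^n$, and a number $c=\Theta(\delta^2)$ in $(0,1]$, with the following properties.*

1. *Under every policy, every observation has probability at least $1/(5n)$.*
2. *For every full-support policy, every VFE minimizer is transparent.*
3. *For any step sizes $\eta_k>0$, the closed loop satisfies*
$$\theta^{k+1}=\theta^k+\eta_k\,c\,f(y^k),\qquad y^k=\tanh\theta^k.\tag{4}$$
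*Policy entries that do not enter $y$ never change. The initial policy may be any full-support policy that, for agent (B), ignores the tags defined below.*
4. *For an absolute constant $c_0>0$ and every policy,*
$$c_0\delta^2\sum_i\operatorname{reg}_i(y)^2\le\operatorname{gap}(\pi)\le c\sum_i\operatorname{reg}_i(y).\tag{5}$$

*For agent (M), the transition and emission kernels can be chosen with full support. Rational $\varphi$ and $\delta$ give a rational POMDP.*

In particular, the stable policies are exactly those whose profile $y$ is a Nash equilibrium.

### 5.2 The environment

Set
$$T=5n+2,\qquad u=\frac1{4n},\qquad\lambda=1-\frac1{8n},\qquad\kappa=\frac{\delta}{2000}.$$
Up to time $4n+1$, the observations are a *hub* $\star$ and *tracks* $(i,b)$, with $i\in[n]$ and $b=\pm1$. Afterwards they are a rare outcome $\mathsf R$ and a common outcome $\mathsf C$.

*Reference chain.* Let $\bar\rho(\star)=\frac12$ and $\bar\rho(i,b)=u$, and draw $o_0\sim\bar\rho$. In the transition into time $t\le4n+1$, the chain keeps its observation $o$ with probability $\lambda_t(o)$. Otherwise it draws from
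$$r_t(o')\propto\bar\rho(o')\,(1-\lambda_t(o')).$$
This preserves $\bar\rho$. We set $\lambda_t(o)=\lambda$ with two exceptions: $\lambda_{4n+1}\equiv\frac12$, and $\lambda_t(i,\pm1)=\ell_k$ at time $t=4(i-1)+k$, as in the table.

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\ell_k$ | $1/2$ | $2/3$ | $1/2$ | $1/2$ |
| $\omega_k$ | $1$ | $-5/3$ | $-1/2$ | $1/2$ |

At time $4n+2$ the chain draws $(\mathsf R,\mathsf C)$ with probabilities $(\frac13,\frac23)$. Later it keeps the outcome with probability $\lambda$ and otherwise redraws it from the same law. Call these kernels $\bar K_t$.

*Perturbations.* An episode is *loyal at $t$* if $o_0=\dots=o_t=\star$. Let $F_t$ be the probability of this event in the reference chain. Call $x_i=a_{4(i-1)}$ the *move of player $i$*, and set $y_i=\sum_aa\,\pi_{4(i-1)}(a|\star)$. The environment differs from the reference chain in two ways.

- **(P1)** If $t=4(i-1)+k$ with $1\le k\le4$, and the episode is loyal at $t-1$, then $u\kappa\,\omega_k\,x_ib/F_{t-1}$ is added to the probability of $o_t=(i,b)$.
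- **(P2)** If the episode is loyal at $4n$ and $o_{4n+1}=(i,b)$, then $\mathsf R$ follows with probability $\frac13\big(1+\delta\lambda^{4i}\,b\,\varphi_i(x)\big)$.

Taking the history as hidden state gives a POMDP, which is the environment for agent (M). For agent (B), attach an independent uniform *tag* in $[2n]$ to each occurrence of $\star$, and make the environment stutter. In that case $y_i$ is averaged over the tags.

*Why it works.* The move $x_i$ leaves a visible bias on track $i$. The environment remembers the move, reverses the bias, and then erases it. The fitted model learns only the average correction, so it predicts that a change of policy would leave a lasting bias. Through (P2), this imagined bias changes the probability of the rare, and hence novel, outcome in proportion to $f_i(y)$.

The visible bias also has a novelty cost of its own, which would pull $y_i$ towards zero. The reversal cancels this pull exactly, because $1-\frac23-\frac13=0$. Appendix B gives the proof.

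## 6 The Closed Loop Has No General Convergence Guarantee

Fix a rational $\delta\in(0,1/100]$ and either agent. All environments in this section come from Theorem 1. Call step sizes *admissible* if $\eta_k\in(0,1]$ and $\sum_k\eta_k=\infty$. The step size $2/(T(T+1))$ prescribed in [1] is admissible.

### 6.1 Both free energies can increase

Let $J(\pi)=\mathcal G(\pi;K^\pi)$ be the EFE of a policy in its own fitted model.

**Proposition 3 (Free energy ascent).** *There is an environment in which the loop, started from the uniform policy with any admissible step sizes, strictly increases both $\mathcal F^*$ and $J$ at every round. It starts at a global minimizer of $J$ and converges to a global maximizer.*

One player with $f(y)=(2-y)/3$ suffices. The calculation is in Appendix C.

### 6.2 Convergence is undecidable

**Theorem 2 (Undecidability).** *There are a single rational POMDP, a constant $\varepsilon_0>0$, an undecidable set $\mathsf H\subset\mathbb N$, and a computable sequence of rational full-support policies $\pi^{(m)}$ with the following property. For all admissible step sizes, the loop started at $\pi^{(m)}$*

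- *converges to a stable policy if $m\in\mathsf H$;*
- *does not converge, and has gap at least $\varepsilon_0$ at every round, if $m\notin\mathsf H$.*

*Proof.* Lemma 2 in Appendix D gives a rational multi-affine $f$, bounded by 2, that has these properties with regret in place of the gap. Apply Theorem 1 to $f/2$. The effective step sizes $c\eta_k/2$ are admissible, and (5) converts the regret statements into gap statements. ∎

It follows that no computable function of the initial policy bounds the time that convergent runs need to reach gap below $\varepsilon_0$, for any computable admissible step sizes.

### 6.3 No algorithm finds a fixed point efficiently

Each phase is tractable in our environments. The kernel $K^\pi$ has $O(T^3)$ entries and all observations have probability $\Omega(1/T)$, so polynomially many episodes estimate it. Planning in it is convex. Their common fixed point is nevertheless hard to find.

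**Theorem 3 (Intractability).** *There is $\varepsilon=\Omega(\delta^2)$ such that the following hold.*

1. *Any algorithm that outputs a policy with $\operatorname{gap}(\pi)\le\varepsilon T$, with probability at least $2/3$, needs $2^{\Omega(T)}$ episodes in the worst case. It may use unlimited computation and arbitrary history-dependent exploration.*
2. *Given the tables of the POMDP, finding a policy with $\operatorname{gap}(\pi)\le\varepsilon$ is PPAD-hard.*

*Proof.* (1) Rubinstein [18, Cor. 1.9] proves that there are constants $\varepsilon_1,\varepsilon_2>0$ with this property. In $n$-player games with two actions each, a randomized algorithm needs $2^{\Omega(n)}$ payoff queries to find a profile in which all but $\varepsilon_2n$ players have regret at most $\varepsilon_1$.

Only (P2) uses the game, so one episode can be simulated with two payoff queries. The horizon is at most $15n$ for both agents. If $\varepsilon\le c_0\delta^2\varepsilon_1^2\varepsilon_2/15$, then (5) gives $\sum_i\operatorname{reg}_i^2\le\varepsilon_1^2\varepsilon_2n$. Hence $y$ is a profile of the required kind.

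(2) Finding a profile with all regrets at most $1/20$ is PPAD-hard in two-action polymatrix games of degree three with payoffs in $[0,1]$ [19]. By (5), a gap of at most $c_0\delta^2/400$ gives such a profile.

It remains to realize the environment with polynomially many states. Draw a hidden uniform index $I\in[n]$ at the start, and use it as the track index if a loyal episode leaves the hub at time $4n+1$. The state need only store the observation, a loyalty bit, the latest move, $I$, and the moves of the at most three neighbors of $I$. This gives $O(n^2)$ states per step, deterministic emissions, and rational entries of polynomial length. ∎

Part 1 applies in particular to dataset aggregation and delayed retraining, the two routes to a stable policy suggested in [1].

## 7 Conclusion

Convexity of EFE planning does not carry over to the closed loop. A single novelty-seeking agent can implement learning in any binary-action game, even with globally optimal model fitting and good coverage. The fitted kernel and reward in our environments are smooth in $y$, so Lipschitz sensitivity as assumed in [1] does not prevent this.

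These are worst-case results, and the effects have size proportional to $\delta^2$ with small constants. They do not say how often such behavior occurs in practice. They do show that a convergence theorem needs an assumption on what the model fails to remember, or must settle for an error floor that depends on it.

## Appendix

## A Global minimizers of the VFE

### A.1 Proof of Proposition 1

Write (1) as $\mathbb E[\log\nu(z_{0:T}|h_T)-\log p(o_{0:T},z_{0:T}|a_{0:T-1})]$ and group terms by time. With $z_{t-1}\sim\nu_{t-1}(\cdot|o_{t-1})$,
$$\begin{aligned}\mathcal F-\mathcal F^*={}&D_{\rm KL}\big(\rho_0(o)\nu_0(z|o)\,\|\,p(z)p(o|z)\big)\\&+\sum_{t\ge1}\mathbb E\,D_{\rm KL}\big(K^\pi_t(o|o_{t-1},a_{t-1})\nu_t(z|o)\,\|\,p(z|z_{t-1},a_{t-1})p(o|z)\big),\end{aligned}$$
where each divergence is between laws of $(o,z)$. Copying the observation into the latent state makes all terms vanish. So every minimizer satisfies
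$$K_t^\pi(o'|o,a)\,\nu_t(z'|o')=p(z'|z,a)\,p(o'|z')\quad\text{whenever }\nu_{t-1}(z|o)>0,\tag{6}$$
together with the analogous identity at time 0.

Suppose one latent state lies in the recognition supports of two observations. Using it as $z$ in (6) and summing over $z'$ shows that their outgoing rows agree. Using it as $z'$ shows that their incoming columns are proportional. So they are twins.

Without twins, the supports are therefore disjoint. Each observation is reachable, so (6) forces each supported state to emit its own observation surely. Then (6) is the transition formula of a transparent model. ∎

### A.2 Proof of Proposition 2

The idea is that memory improves prediction by at most $O(\delta)$ times the model's uncertainty about the current symbol. That uncertainty is paid for at a constant rate when the symbol repeats.

Let $H_j$ be the history before symbol $j$, including the last action. Let $P_j(w|H_j)$ be the true law of $w_j$, and $\hat P_j(w|H_j)$ its law given only $(w_{j-1},a_{2j-1})$. Write $P_j=\hat P_j(1+g_j)$. Then $g_0=0$ and
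$$|g_j|\le\bar\delta:=\frac{2\delta}{1-\delta}\le\frac2{99},\qquad\mathbb E[g_j(H_j,w)\mid w_{j-1},a_{2j-1}]=0\quad\text{for each }w.\tag{7}$$

Take any model with finite VFE. Let $p_j(w|H_j,a)$ be its probability that the next two observations both equal $w$, when the action between them is $a$. Define
$$\bar p_j(w|H_j)=\sum_a\pi_{2j}(a|w)\,p_j(w|H_j,a),\qquad X_j=\frac{p_j(w_j|H_j,a_{2j})}{\hat P_j(w_j|H_j)},$$
$$e_j=1-\mathbb E\sum_w\bar p_j(w|H_j),\qquad s_j=\mathbb E[X_j-1-\log X_j].$$
Clearly $s_j\ge0$. Also $e_j\ge0$, since $p_j(w|H_j,a)\le p(o_{2j}=w|H_j)$. Dropping the recognition gap and using the chain rule gives
$$\mathcal F-\mathcal F^*\ge-\sum_j\mathbb E\log X_j=\sum_j\Big(e_j+s_j-\mathbb E\sum_w\bar p_j(w|H_j)\,g_j(H_j,w)\Big).\tag{8}$$

*Step 1: the latent state nearly encodes the symbol.* Say that $z\in\mathcal Z_{2j+1}$ *names* $w$ if $p(w|z)>\frac12$. Each state names at most one symbol. Let $b_j$ be the model's filtering law of $z_{2j+1}$ after both copies. Let $\xi_j$ be its mass on states that do not name $w_j$.

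If $z$ does not name $w$, then $p(w|z)\le1-p(w|z)$. Therefore
$$\begin{aligned}\mathbb E[X_j\xi_j]&\le(1+\bar\delta)\,\mathbb E\sum_{w,a,z}\pi_{2j}(a|w)\,p(o_{2j}=w,z_{2j+1}=z\mid H_j,a)\,\big(1-p(w|z)\big)\\&=(1+\bar\delta)\,e_j.\end{aligned}$$
The equality uses that the model's law of $o_{2j}$ does not depend on the later action $a$. Since $x-1-\log x>\frac16$ for $x<\frac12$,
$$\mathbb E\xi_j\le2\,\mathbb E[X_j\xi_j]+\Pr(X_j<\tfrac12)\le6(e_j+s_j).$$

Let $N_0$ be the set of symbols with no name, and $N_2$ the set with at least two. There are as many states as symbols, so $|N_2|\le|N_0|$. The assumption on the marginals gives
$$\Pr(w_j\in N_2)\le2\Pr(w_j\in N_0)\le2\,\mathbb E\xi_j.$$
Let $\phi_j(w)$ be the name of $w$ when it is unique, and any state otherwise. Then
$$v_j:=\mathbb E\big[1-b_j(\phi_j(w_j))\big]\le\mathbb E\xi_j+\Pr(w_j\in N_2)\le18(e_j+s_j).\tag{9}$$

*Step 2: memory gains little.* For $j\ge1$, the Markov property of the model gives
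$$\bar p_j(\cdot|H_j)=\sum_zb_{j-1}(z)\,k_j(\cdot|z,a_{2j-1})$$
for sub-probability vectors $k_j$ that do not otherwise depend on the history.

Replace $b_{j-1}$ by the point mass at $\phi_{j-1}(w_{j-1})$. This changes $\bar p_j$ by at most $2v_{j-1}$ in expected $\ell_1$ norm. The result depends only on $(w_{j-1},a_{2j-1})$, so by (7) its pairing with $g_j$ has mean zero. The last term in the $j$th summand of (8) is thus at most $2\bar\delta v_{j-1}$ in modulus. By (9),
$$\mathcal F-\mathcal F^*\ge(1-36\bar\delta)\sum_j(e_j+s_j)\ge\tfrac14\sum_j(e_j+s_j).$$

*Step 3: equality.* Transparent models attain $\mathcal F^*$. So a minimizer has $e_j=s_j=0$ for all $j$, and zero recognition gap. Hence $p_j=\hat P_j$ and $\xi_j=0$ almost surely, and every $\phi_j$ is a bijection.

The model thus puts all its mass on stuttering sequences, and under it $o_{2j}=o_{2j+1}=\phi_j^{-1}(z_{2j+1})$. For fixed actions, $o_{2j}$ and $z_{2j+1}$ are independent given $z_{2j}$. So $o_{2j}$ is a function of $z_{2j}$. This function is onto, and hence bijective.

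All latent states are therefore relabelled observations, and their transitions are $K^\pi$. The posterior is the corresponding point mass, and $\nu$ equals it. ∎

## B Proof of Theorem 1

Sections B.1–B.4 treat agent (M).

### B.1 The environment is $\delta$-Markov

For $t\le4n$ we have $F_t\ge\frac12\lambda^{4n}\ge\frac14$. So (P1) has modulus at most $20u\kappa/3$, and it sums to zero over $b$.

At the times in (P1), the normalizer of $r_t$ is at most $\frac1{8n}+u=\frac3{8n}$. Hence
$$\bar K_t((i,b)|\star)\ge u(1-\ell_k)/3\ge u/9.$$
The relative change is at most $60\kappa\le\delta$. The relative change in (P2) is also at most $\delta$. In particular, all conditional probabilities are positive.

### B.2 The fitted kernel and its marginals

Erase the signs $b$ from the observations up to time $4n+1$. The resulting process is a Markov chain that is unaffected by (P1) and by the actions. Thus $\rho_t^\pi(\star)=\frac12$, and loyalty has probability $F_t$. Given loyalty, the moves made so far are independent with means $y_i$.

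Given $o_{t-1}=\star$, the episode is loyal with probability $2F_{t-1}$. For $t=4(i-1)+k$ we obtain
$$K_t^\pi((i,b)|\star,a)=\bar K_t((i,b)|\star)+2u\kappa\,\omega_k\,b\cdot\begin{cases}a,&k=1,\\y_i,&k=2,3,4.\end{cases}\tag{10}$$
All other entries up to time $4n+1$ equal those of $\bar K$.

Run a policy with profile $y'$ in this kernel. Its marginals have the form $q_t(\star)=\frac12$ and $q_t(i,b)=u(1+\kappa b\,d_{t,i})$. At each step $d_{t,i}$ is multiplied by $\lambda_t(i,\pm1)$. In the four steps of player $i$ it is then increased by $y_i'$, $-\frac53y_i$, $-\frac12y_i$ and $\frac12y_i$, respectively. Solving this recursion gives
$$d_{t,i}=\sigma_{t,i}\,y_i+A_{t,i}\,(y_i'-y_i).\tag{11}$$
Here $\sigma_{t,i}$ equals $1,-1,-1$ at times $4i-3,4i-2,4i-1$, and is zero otherwise. The factor $A_{t,i}$ is zero before time $4i-3$ and equals $\prod_{s=4i-2}^t\lambda_s(i,\pm1)$ from then on. Its first three values are $1,\frac23,\frac13$, and $A_{4n+1,i}=\lambda^{4(n-i)}/12$.

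Taking $y'=y$ shows that $\rho^\pi_{4n+1}=\bar\rho$. Given $o_{4n+1}=(i,b)$, the episode was therefore loyal at $4n$ with probability $F_{4n}/2$. So
$$K^\pi_{4n+2}(\mathsf R|(i,b),a)=\tfrac13+\tfrac16F_{4n}\,\delta\lambda^{4i}\,b\,f_i(y).\tag{12}$$
The remaining rows and kernels equal those of $\bar K$. With $\chi=u\kappa\delta F_{4n}\lambda^{4n}/36$, it follows that
$$q_{4n+2+j}(\mathsf R)=\tfrac13+\lambda^j\chi\,\langle f(y),y'-y\rangle,\qquad0\le j\le n.\tag{13}$$
Equations (11) and (13) at $y'=y$ prove property 1.

There are no twins. From a time $t\le4n$, a track leads to itself with probability above $\frac12$. It is entered from any other observation with probability at most $(1+\delta)/4$. So the rows at these times are distinct. Each later time has an invertible incoming or outgoing kernel. Proposition 1 now gives property 2.

### B.3 The update

The fitted kernel depends on the action only at the hub at times $4(i-1)$. All other policy entries are therefore fixed by (3), and their soft backups are linear.

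Let $\Delta_t=W_t(i,+1)-W_t(i,-1)$. The two tracks have the same redraw law, so for $t\le4n$,
$$\Delta_t=-\sigma_{t,i}\log\frac{1+\kappa y_i}{1-\kappa y_i}+\lambda_{t+1}(i,\pm1)\,\Delta_{t+1}.$$
Similarly, $W_{4n+2}(\mathsf R)-W_{4n+2}(\mathsf C)=L$, where $L=\log2\sum_{j=0}^n\lambda^j$. By (12),
$$\Delta_{4n+1}=\tfrac13F_{4n}\,\delta\lambda^{4i}L\,f_i(y).$$
Unrolling the recursion gives
$$\Delta_{4i-3}=-\Big(1-\frac23-\frac13\Big)\log\frac{1+\kappa y_i}{1-\kappa y_i}+\frac{F_{4n}\delta\lambda^{4n}L}{36}f_i(y).$$
The first term vanishes. By (10),
$$Q_{4(i-1)}(\star,+1)-Q_{4(i-1)}(\star,-1)=4u\kappa\,\Delta_{4i-3}=2c\,f_i(y),\qquad c:=2\chi L.$$
Since $\theta_i$ is half the log-odds of action $+1$, this proves (4). Also $uL=\Theta(1)$, so $c=\Theta(\delta^2)$, and $c\le\delta^2$.

### B.4 The gap

By (11) and (13), $\mathcal G(\pi';K^\pi)=\Phi(y')$ for a convex function $\Phi$ on $[-1,1]^n$. Differentiation, with the same cancellation, gives
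$$\nabla\Phi(y)=-\chi Lf(y)=-\tfrac c2f(y).$$
Convexity yields $\operatorname{gap}(\pi)\le\frac c2\sum_i\operatorname{reg}_i$.

The second derivative of $\Phi$ in direction $v$ is $\sum_{t,o}(\partial_vq_t(o))^2/q_t(o)$. Throughout the cube, $q_t(i,b)\ge u/2$ and $q_t(\mathsf R)\in[\frac14,\frac12]$. So this derivative is at most
$$\big[4(4n+1)u\kappa^2+6n(n+1)\chi^2\big]\|v\|^2\le6\kappa^2\|v\|^2.$$

Let $\tau=\min\{\frac12,c/(48\kappa^2)\}$, which is bounded below by an absolute constant. Put $v_i=\tau\operatorname{reg}_i\cdot(\operatorname{sign}f_i-y_i)$. Since $\operatorname{reg}_i\le2$, the point $y+v$ lies in the cube, and
$$\Phi(y)-\Phi(y+v)\ge\Big(\frac{c\tau}2-12\kappa^2\tau^2\Big)\sum_i\operatorname{reg}_i^2\ge\frac{c\tau}4\sum_i\operatorname{reg}_i^2.$$
This proves (5).

### B.5 Agent (B)

The tags are fresh for each symbol. So (10)–(13) remain valid after summing over tags, even for policies that depend on them.

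The symbol marginals now lie in $[u(1-\kappa),u(1+\kappa)]$, or equal $\frac13$ and $\frac23$. This gives property 1, and Proposition 2 gives property 2.

Tags add a constant to $\Phi$, because the hub has total mass $\frac12$. Stuttering doubles $\Phi$ and every difference $\Delta_t$. Hence (5) holds with $c$ doubled. All tagged copies of a hub receive the same logit increment, so a policy that ignores tags continues to do so. Thus (4) also holds with $c$ doubled.

### B.6 Full-support kernels

All statements above depend only on the law of observations given actions. The following lemma therefore completes the proof.

**Lemma 1.** *Every strictly positive causal law $P(o_{0:T}|a_{0:T-1})$ is generated by a POMDP with full-support kernels and $|\mathcal S_t|\ge|\mathcal O_t|$. If $P$ is rational, the POMDP can be chosen rational.*

*Proof.* Let $E_t$ be the channel that replaces an observation by a uniform one with a small rational probability. Apply $E_t^{-1}$ to each coordinate of $P$. The result $\tilde P$ is normalized and causal, because $E_t^{-1}$ has unit row sums. It is positive when the noise is small.

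Generate $\tilde P$ with its history $(\tilde o_{0:t},a_{0:t-1})$ as state, and emit through $E_t$. This POMDP has law $P$ and positive emissions. Call its transition matrices $P_t^a$, from time $t$ to $t+1$.

Let $R_t$ be the matrix that, with probability $\xi_t\in(0,1)$, uniformly resamples all of the state except $\tilde o_t$. It is invertible and commutes with each diagonal matrix of emission probabilities. Also $R_0=I$. Replacing $P_t^a$ by $R_t^{-1}P_t^aR_{t+1}$ therefore preserves the observation law, by telescoping.

The matrix $P_t^aR_{t+1}$ is strictly positive. Choose rational $\xi_t$ backwards in time, each small enough that multiplication by $R_t^{-1}$ preserves positivity. Row sums remain one. ∎

## C Proof of Proposition 3

Take $n=1$ and $f(y)=(2-y)/3$. Since $f\ge\frac13$, equation (4) shows that $y^k$ increases strictly from 0 to 1.

By (11) and (13), for agent (M),
$$J=\text{const}+3u\sum_b(1+\kappa by)\log(1+\kappa by).$$
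This is even and strictly convex in $y$, which proves the claims about $J$.

Now consider $\mathcal F^*$. At the first step, the two hub rows have equal entropy. Up to step 5, the two track rows have equal entropy and constant total weight. So only two kinds of terms vary with $y$.

First, three hub rows in (10), each of weight $\frac12$, contain entries $k\pm\gamma y$ with $k\ge\frac1{36}$ and $|\gamma|\le\frac56\kappa$. Each row entropy has derivative of modulus at most $3\gamma^2/k\le75\kappa^2$. Together they contribute at least $-113\kappa^2$ to $d\mathcal F^*/dy$.

Second, (12) contributes $\frac14\sum_bh(\frac13+b\epsilon f(y))$, where $h$ is the binary entropy and $\epsilon=F_4\delta\lambda^4/6\ge\delta/48$. Since $h''\le-4$, $f\ge\frac13$ and $f'=-\frac13$, its derivative is at least $\frac29\epsilon^2\ge\delta^2/10368$.

With $\kappa=\delta/2000$, the sum is positive. For agent (B), tags and stuttering add a constant to $\mathcal F^*$ and double the variable part of $J$. ∎

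## D A multi-affine field that simulates a counter machine

Notation in this appendix is local, and $\hat v$ means $\tanh v$.

**Lemma 2.** *There are a rational multi-affine map $f:[-1,1]^n\to[-2,2]^n$, a constant $r_0>0$, an undecidable set $\mathsf H$, and computable rational points $y^0(m)\in(-1,1)^n$ such that the following holds for all admissible $h_k$. Iterate $\theta^{k+1}=\theta^k+h_kf(y^k)$, with $y^k=\tanh\theta^k$. If $m\in\mathsf H$, then $y^k$ converges to a point with zero regrets. Otherwise $y^k$ does not converge, and $\max_i\operatorname{reg}_i(y^k)\ge r_0$ for all $k$.*

*Proof.* Fix a two-counter machine for which the set $\mathsf H$ of halting inputs $(m,0)$ is undecidable [20]. Its state and two zero tests determine the next state and counter increments $\Delta_1,\Delta_2\in\{-1,0,1\}$. Counters stay nonnegative. The halting state is absorbing and is not the initial state.

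We write $\dot v$ for the component of $f$ that drives the logit $v$, and measure time by $t=\sum h_k$. Let $R=R_0+2^{m+2}$, where $R_0$ is a large constant. Implied constants depend only on the machine.

*The field.* Two logits form a clock. With $\gamma=1-1/2000$, set
$$\dot\alpha=\gamma\hat\alpha-\hat\beta,\qquad\dot\beta=\gamma\hat\beta+\hat\alpha,\qquad g_\pm=\tfrac14(1\pm\hat\alpha)(1\pm\hat\beta).$$

There are two banks of logits, labelled $+$ and $-$. Each contains *bits* $s_q$, one per machine state, two further bits $e_1,e_2$, and *registers* $x_1,x_2$. A configuration $(q,c_1,c_2)$ is encoded as follows: only $s_q$ is positive among the state bits, $e_l$ is positive exactly when $c_l>0$, and $x_l\approx2^{c_l}$.

Let $S_q\in[-1,1]$ and $\Lambda_l\in[\frac12,2]$ be rational multi-affine functions of the hyperbolic tangents of a bank's bits. On valid sign patterns, let them return the next sign of $s_q$ and the factor $2^{\Delta_l}$. A source bank writes to a primed target bank through
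$$\dot x_l=-\hat x_l,\qquad\dot x_l'=\Lambda_l\hat x_l,\qquad\dot s_q'=S_q,\qquad\dot e_l'=\hat x_l'-\tfrac78.$$
The bank field is $g_+$ times this field with source $+$, plus $g_-$ times this field with source $-$. It is multi-affine and bounded by 2.

Initially $\alpha\in[R,R+1]$. Bank $+$ encodes the input, with bit moduli in $[R,R+1]$ and registers within one percent of $2^{c_l}$. All other logits are zero. These conditions can be met by a computable rational $y^0$.

*Step 1: the clock.* Let $N=\log\cosh\alpha+\log\cosh\beta\le|\alpha|+|\beta|$. By convexity, each step increases $N$ by at least $h_k\gamma(\hat\alpha^2+\hat\beta^2)$. This is at least $h_k/2$, since $N$ is large. Hence
$$N\ge(R+t)/2,\qquad\min(g_+,g_-)\le\sqrt{g_+g_-}=e^{-N}/4.\tag{14}$$

In the quadrant $\{\alpha>0,\beta\ge0\}$ we have $\dot\beta\ge\frac12$. So eventually $\dot\alpha\le-(1-\gamma)/2$, and the orbit enters the next quadrant. By rotational symmetry it visits the four quadrants cyclically forever. The sum $\alpha+\beta$ decreases in the second quadrant and increases in the fourth.

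Split time into *epochs* at the sign changes of $\alpha+\beta$. Each epoch contains one passage through the first or third quadrant. Since $g_+/g_-=e^{2(\alpha+\beta)}$, one gate is the larger throughout an epoch, and the two gates alternate. For epoch $j$, let $t_j$ be its start time, and let $D_j$ and $L_j$ be the sums of $h_kg$ for the larger and smaller gate. We call the effect of the smaller gate the *leak*. By (14), $\sum_jL_j=O(e^{-R/2})$.

On entering the first quadrant, $\beta\le2$, so $\alpha\ge(R+t_j)/2-2$. While $\hat\alpha\ge\gamma$, the logit $\alpha$ decreases at speed at most $1-\gamma^2\le1/1000$. The passage therefore lasts at least $400(R+t_j)$, and $g_+\ge\frac14$ during it. By symmetry, and because $t_{j+1}\ge t_j+D_j$,
$$D_j\ge100(R+t_j)\ge100^{j+1}R.\tag{15}$$

*Step 2: one epoch performs one machine step.* Put $\epsilon_j=1/D_j+L_j+e^{-R-j}$ and $\epsilon_{-1}=0$. Then $\sum_j\epsilon_j=O(1/R)$. Let $(q,c_1,c_2)$ be the configuration after $j$ machine steps. We show by induction that at the start of epoch $j$:

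- the source bits encode it and have modulus at least $R+j$;
- the source registers equal $2^{c_l}$ up to relative error $\frac1{100}+O(\sum_{i<j}\epsilon_i)\le\frac1{10}$;
- the target registers are $O(\epsilon_{j-1})2^{c_l}$.

The leak contributes at most $2L_j$ to any logit. So throughout the epoch, $S_q$ and $\Lambda_l$ stay within $O(e^{-R-j})$ of their intended values.

Consider a source register $x$ with initial value $x_0$ and counter value $c$. Without the leak, it follows $x\mapsto x-\tau\tanh x$, where $\tau=h_kg\le1$. This orbit is positive and decreasing, so $D\tanh x\le x_0$ after gate mass $D$. The map is nonexpansive, so the leak changes the orbit by at most $2L_j$.

Once $D\ge D_j/100$, we have $x_0/D\le\frac12$, by (15) and $c\le m+j$. From then on,
$$|x|\le2x_0/D+2L_j=O(\epsilon_j)2^c.$$
Along the actual orbit, $\sum\tau|\hat x|\le x_0+2L_j$ and $\sum\tau\hat x=x_0-x+O(L_j)$. So from the same moment on, the target register equals
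$$2^{\Delta}x_0+O(\epsilon_{j-1}+\epsilon_j)2^c.$$
This proves both register claims for the next epoch.

During this part of the epoch, the target register is at most $1.1$ if the new counter is zero, and at least $1.8$ otherwise. So $\hat x'-\frac78$ has the correct sign and modulus at least $\frac1{15}$. The same holds for $S_q$ throughout the epoch. Each target bit therefore moves in the correct direction by at least
$$\tfrac1{15}(0.99D_j-1)-2(0.01D_j+1)-2L_j\ge D_j/25\ge4(R+t_j).$$
Its initial modulus was at most $R+1+2t_j$. It ends with the correct sign and modulus at least $R+j+1$, which completes the induction.

Let $s$ be the halting-state bit of bank $+$. Apart from the leak, it is only ever pushed towards its correct sign. So $s<0$ at all times if $m\notin\mathsf H$, and $s\ge1$ from some time on if $m\in\mathsf H$.

*Step 3: stopping.* Add a logit $\zeta$, initially zero, with $\dot\zeta=\hat s$. Multiply all other components of the field by $w=(1-\hat\zeta)/2$. The field stays multi-affine. The old logits now follow the old iteration with steps $h_kw_k$. Conclusions about finite initial segments remain valid, since any finite sequence of such steps has an admissible continuation.

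Suppose $m\notin\mathsf H$. Then $s<0$ always, so $\zeta\le0$ and $w\ge\frac12$. The clock circles forever with $N\to\infty$, and $y^k$ does not converge. In the first quadrant there are two cases:

- If $\hat\beta\ge(1+\gamma)/2$, the regret of $\alpha$ is at least $(1-\gamma)/4$.
- Otherwise, the regret of $\beta$ is at least $(1-\gamma)/8$.

By symmetry, $r_0=(1-\gamma)/8$ works in all quadrants.

Suppose $m\in\mathsf H$. If $\sum h_kw_k$ were infinite, Step 2 would give $s\ge1$ eventually. Then $\zeta$ would grow linearly in $\sum h_k$, and $w\le e^{-2\zeta}$ would make $\sum h_kw_k$ finite. So this sum is finite, and all logits except $\zeta$ converge.

Since $\zeta$ has speed at most one, infinitely many returns below any fixed level would make $\sum h_kw_k$ diverge. Hence $\zeta\to\infty$, which forces $\lim\hat s\ge0$. At the limit, $\hat\zeta=1$, its field component is nonnegative, and all other components vanish. All regrets are therefore zero. ∎
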